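# Keep the Radius: Floor-Free and Optimally Accelerated Restricted SAM for Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Restricted SAM (FedRSAM) confines sharpness-aware perturbations to a cone around the previous global update. Its convergence theorem, due to Wen et al. (2026), does not use the cone: the radius $\rho$ enters only as an error floor $L^2\rho^2$. We show that the radius can instead speed up convergence. We prove a bound, uniform in the server momentum, in which the floor is replaced by the distance of the perturbations from a point on the cone axis. After three existing hyperparameters are calibrated, FedRSAM finds $\varepsilon$-stationary points at every fixed radius, with linear speedup and with mini-batch reuse. With exact gradients and full participation, the cost of client drift is

$$
\frac{L\Delta}{\varepsilon^2}\sqrt{\frac{\sigma_g}{\varepsilon+L\rho}}
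$$

rounds, where $\Delta$ is the initial gap and $\sigma_g$ the heterogeneity. When heterogeneity dominates, we prove a matching lower bound for all momentum schedules and all perturbations shared by the clients. FedSAM with server momentum needs $\Omega(\varepsilon^{-5/2})$ rounds in this setting, while FedRSAM at a fixed radius needs $O(\varepsilon^{-2})$.

## 1 Introduction

In federated learning (FL), clients take several gradient steps between communications [McMahan et al., 2017]. On non-IID data these steps drift apart, which limits the usable local stepsize [Karimireddy et al., 2020]. Sharpness-aware minimization (SAM) [Foret et al., 2021; Qu et al., 2022] adds a second displacement, since each gradient is evaluated up to a distance $\rho$ from the local model.

Wen et al. [2026] proposed FedRSAM, which keeps this displacement in a cone around the last global update. Their main convergence theorem (Theorems 2 and 3 there) concerns server momentum $\beta=1-q$ and local stepsize $\eta\le q^2/(60KL)$. In the notation of Section 3, it gives

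$$
\frac1T\sum_{t<T}\mathbb E|\nabla F(\theta^t)|^2\le\frac{250}{q^2}\Big[\frac{\Delta}{\eta KT}+\frac{L\eta\sigma_l^2}{S}+LK\eta\sigma_g^2+L^2K^2\eta^2(\sigma_l^2+6L^2\rho^2+3\sigma_g^2)+L^2\rho^2\Big].\tag{1}
$$

This bound tends to zero only if $\rho\to0$. Its authors also point out that it does not distinguish the cone from the ball, is not uniform as $\beta\to1$, and does not cover mini-batch reuse. They leave open whether the restriction makes convergence any faster.

We show that it does. A perturbation along the cone axis moves the gradient query toward the point where momentum is already carrying the model. This allows more momentum, hence smaller local steps and less drift. Our contributions are as follows.

- **A stronger convergence theorem.** Theorem 1 implies (1) up to an absolute constant. It replaces the radius by a misalignment, has constants independent of $\beta$, and covers mini-batch reuse.
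- **Acceleration at a fixed radius.** Calibrated FedRSAM has no floor, and its drift cost decreases as $\rho$ grows (Theorem 2). Its actual perturbations also approach the oracle-aligned ones, with no alignment hypothesis (Proposition 2).
- **Matching lower bounds.** The drift cost is optimal among shared perturbations, and FedSAM is polynomially slower (Theorem 3).

**Table 1:** Rounds to reach $|\nabla F|\le\varepsilon$ with exact gradients, full participation and unit server stepsize.

| Method | Radius | Rounds |
|---|---|---|
| FedRSAM, bound (1) | vanishing | $O(\varepsilon^{-4})$ |
| FedNSAM [Liu et al., 2025] | vanishing | $O(\varepsilon^{-3})$ |
| FedSAM with server momentum (Theorem 3) | tuned | $\Omega(\varepsilon^{-5/2})$ |
| FedAvg with server momentum (Theorems 2, 3) | $0$ | $\Theta(\varepsilon^{-5/2})$ |
| **Calibrated FedRSAM** (Theorem 2) | **fixed** | $O(\varepsilon^{-2})$ |

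## 2 Related Work

**Heterogeneity and Server Momentum.** Server momentum was introduced to FL by Hsu et al. [2019], and FedACG [Kim et al., 2024] adds a one-step look-ahead. Drift can also be reduced by a server stepsize $\eta_s>1$ [Karimireddy et al., 2020; Yang et al., 2021], by control variates, or by client momentum [Cheng et al., 2024]. We keep $\eta_s$ as a parameter. The usual drift cost of two-stepsize FedAvg is $L\Delta\varepsilon^{-2}$ times $\sigma_g/(\eta_s\varepsilon)$, and we replace this factor by $\sqrt{\sigma_g/(\eta_s(\varepsilon+L\rho))}$.

**Convergence of Sharpness-Aware Methods.** SAM at a constant radius has an unavoidable floor [Si and Yun, 2023]. Exact convergence is known for vanishing radii and for perturbations shorter than $|\nabla F|/L$ [Khanh et al., 2024; Adly and Le, 2026]. Perturbations built from past updates appear in Momentum-SAM [Becker et al., 2024], FedLESAM [Fan et al., 2024] and FedNSAM [Liu et al., 2025]. The FedNSAM guarantee is the closest to ours. It takes $\rho=T^{-1/2}$ and has a drift term of order $T^{-2/3}$.

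**Techniques.** The auxiliary sequence $x_t$ below is classical for the heavy-ball method [Ghadimi et al., 2015; Defazio, 2020] and is also used by Wen et al. Querying gradients at an extrapolated point is known as implicit Hessian damping [Alecsa et al., 2021; Maulen-Soto et al., 2024] and underlies gradient transport [Cutkosky and Mehta, 2020]. We treat noise by a perturbed-iterate argument [Mania et al., 2017], and mini-batch reuse through per-sample smoothness [Andriushchenko and Flammarion, 2022]. Our lower bound uses the chain of Carmon et al. [2020] and the split into small and large stepsizes familiar from Local SGD [Woodworth et al., 2020; Glasgow et al., 2022].

In contrast to these analyses, ours handles an extrapolation that is clipped at radius $\rho$ and can be far longer than $|\nabla F|/L$. The main new step is an energy inequality that remains valid while the clipping is active.

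## 3 Revisiting Restricted SAM in FL

**FL Problem Setup.** We minimize $F=\frac1N\sum_{i=1}^NF_i$. We write $|\cdot|$ for the Euclidean norm and $\Pi_\lambda$ for projection onto the centered ball of radius $\lambda$. Round $t$ samples a set $S_t$ of $S$ clients uniformly without replacement. Starting from $\theta^t_{i,0}=\theta^t$, each client runs

$$
\theta^t_{i,k+1}=\theta^t_{i,k}-\eta g^t_{i,k},\qquad 0\le k<K,
$$

where $g^t_{i,k}$ is a stochastic gradient of $F_i$ at $\theta^t_{i,k}+\delta^t_{i,k}$ and $|\delta^t_{i,k}|\le\rho$. For the analysis, these trajectories are defined for unsampled clients too. With $d_0=0$, the server sets

$$
d_{t+1}=\beta d_t+\frac{\eta_s}{S}\sum_{i\in S_t}(\theta^t_{i,K}-\theta^t),\qquad \theta^{t+1}=\theta^t+d_{t+1}.\tag{2}
$$

Here $0\le\beta<1$ and $\eta_s\ge1$. Wen et al. take $\eta_s=1$.

**Assumption 1 (Smoothness).** Each $F_i$ is $L$-smooth, and $F(\theta^0)-\inf F\le\Delta$.

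**Assumption 2 (Average heterogeneity).** For all $x$, $\frac1N\sum_i|\nabla F_i(x)-\nabla F(x)|^2\le\sigma_g^2$.

**Assumption 3 (Oracle).** One of the following holds.

- *Fresh samples.* Along an ordering of the gradient evaluations that respects each client's step order, the errors $g^t_{i,k}-\nabla F_i(\theta^t_{i,k}+\delta^t_{i,k})$ are martingale differences with conditional variance at most $\sigma_l^2$.
- *Reused samples.* We have $g^t_{i,k}=\nabla F_i(\theta^t_{i,k}+\delta^t_{i,k};\mathcal B^t_{i,k})$ for an independently drawn mini-batch $\mathcal B^t_{i,k}$, on which $\delta^t_{i,k}$ may depend. The map $\nabla F_i(\cdot;\mathcal B)$ is $L$-Lipschitz. At each fixed point it is unbiased with variance at most $\sigma_l^2$.

**Assumption 4 (Sampling).** Given the history before round $t$, the set $S_t$ is independent of all local randomness in that round.

The assumptions behind (1) imply these. Throughout,

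$$
q=1-\beta,\quad a=K\eta,\quad\gamma=\frac{\eta_sa}{q},\quad
\sigma^2=\frac{\sigma_l^2}{SK}+\frac{N-S}{S(N-1)}\sigma_g^2,\quad
\omega=\sigma_g+\frac{\sigma_l}{\sqrt K}.
$$

The second term of $\sigma^2$ is zero when $S=N$.

**Restricted SAM.** FedRSAM begins with one FedSAM warm-up round. Afterwards its axis is $\hat d_t=d_t/\max\{|d_t|,\varepsilon_0\}$, with a stabilizer $\varepsilon_0>0$. At each local step it computes a gradient estimate $g^{\rm in}$ at $\theta^t_{i,k}$, which we assume has mean squared error at most $\sigma_l^2$. It then sets

$$
\alpha=\alpha_0\big(1+2\eta_\alpha\langle\hat d_t,g^{\rm in}\rangle\big),\qquad
\delta^t_{i,k}=\Pi_\rho\big(\alpha^2\hat d_t+(I-\hat d_t\hat d_t^\top)z\big).\tag{3}
$$

The residual $z$ lies in the box $[-\sqrt{v_t},\sqrt{v_t}]$, where $v_t$ is the coordinate-wise sample variance of the models returned in round $t-1$. FedRSAM picks $z$ by a projected ascent step, but our results hold for any $z$ in the box. We omit a numerical guard in the original final rescaling, which changes $\delta$ by at most $10^{-12}$.

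## 4 Calibrated Restricted SAM in FL

### 4.1 Method

For $\beta,\rho>0$, we call FedRSAM **calibrated** if

$$
\varepsilon_0=\frac{q\rho}{\beta},\qquad\alpha_0=\sqrt\rho,\qquad0\le\eta_\alpha\le\frac{\eta}{6\rho}.\tag{4}
$$

To see the reason for this choice, fix $\lambda\in[0,\infty]$ and define

$$
c_t=\frac\beta q d_t,\qquad x_t=\theta^t+c_t,\qquad u_t=\Pi_\lambda(c_t),\qquad y_t=\theta^t+u_t.\tag{5}
$$

If no further updates arrived, momentum would carry the model to $x_t$. The *look-ahead point* $y_t$ goes toward $x_t$ as far as the radius $\lambda$ allows, and the server can compute it. Under (4), with $\lambda=\rho$, the initial perturbation $\alpha_0^2\hat d_t$ equals $u_t$.

For a random sequence $Z_t$, and for an array $Z^t_{i,k}$, put respectively

$$
\|Z\|_T^2=\frac1T\sum_{t<T}\mathbb E|Z_t|^2,\qquad
\|Z\|_T^2=\max_k\frac1{TN}\sum_{t<T}\sum_{i=1}^N\mathbb E|Z^t_{i,k}|^2 .
$$

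Define the *misalignment* $\kappa$, the base error $\mathcal E$, and a threshold $\tau$ by

$$
\kappa=\|\delta-u\|_T,\qquad
\mathcal E=\sqrt{\frac{\Delta}{\gamma T}}+\sigma\sqrt{L\gamma}+La\omega,\qquad
\tau=\frac{q\lambda}{\beta\gamma},
$$

with $\tau=\infty$ if $\beta=0$.

**Convergence analysis.** The first theorem holds for every perturbation rule and every choice of $\lambda$.

**Theorem 1 (Convergence in terms of misalignment).** *Let Assumptions 1–4 hold.*

*(a) If $L\gamma\le1/60$, then*

$$
\frac1T\sum_{t<T}\mathbb E\min\{|\nabla F(y_t)|^2,\tau^2\}\le(14\mathcal E+4L\kappa)^2 .
$$

*(b) If $L\gamma\le q/60$, then*

$$
\frac1T\sum_{t<T}\mathbb E|\nabla F(\theta^t)|^2\le(26\mathcal E+5L\kappa)^2,
$$

*and the same bound holds with $y_t$ in place of $\theta^t$.*

For $\eta_s=1$, the condition in (b) is exactly the stepsize condition of (1), and (a) allows stepsizes $1/q$ times larger. Taking $\lambda=0$ gives $\kappa\le\rho$, so the bound in (b) is

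$$
O\Big(\frac{q\Delta}{aT}+\frac{La\sigma^2}{q}+L^2a^2\omega^2+L^2\rho^2\Big).
$$

Up to an absolute constant, this improves each term of (1) by at least a factor $1/q$. It also adds linear speedup in $S$ to the leading heterogeneity term. Taking $\lambda=\rho$ instead makes use of the cone.

**Proposition 1 (Calibration controls misalignment).** *Under Assumptions 1–4, with $\lambda=\rho$ and $L\gamma\le1/60$, calibrated FedRSAM satisfies*

$$
L\kappa\le4\mathcal E+2L\rho\,(T^{-1/2}+La).
$$

*The term $T^{-1/2}$ is absent if the warm-up round is unperturbed.*

In particular, the schedule $\eta\propto T^{-1/2}$ of Wen et al. gives their $O(T^{-1/2})$ conclusion, in their metric, with $\rho$ held fixed. Tuning the momentum gives more.

**Theorem 2 (Round complexity at any radius).** *There are absolute constants $c_0,C>0$ with the following property. Let Assumptions 1–4 hold, and let $\rho\ge0$, $\varepsilon>0$ and $p\in(0,1)$. Set*

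$$
\Lambda=1+\frac{\sigma^2}{\varepsilon^2}+\sqrt{\frac{\omega}{\eta_s(\varepsilon+L\rho)}},\quad
\gamma=\frac{c_0p}{L\Lambda},\quad
q=\gamma\min\Big\{\frac\varepsilon\rho,60L\Big\},\quad
\eta=\frac{q\gamma}{\eta_sK}.
$$

*Run calibrated FedRSAM, without perturbations if $\rho=0$, for*

$$
T\ge\frac{C}{p^2\varepsilon^2}\big(L\Delta\Lambda+L^2\rho^2\big)
$$

*rounds. Take $\lambda=\rho$ and draw $\hat t$ uniformly from $\{0,\dots,T-1\}$. Then $|\nabla F(y_{\hat t})|\le\varepsilon$ with probability at least $1-p$. The term $L^2\rho^2$ is absent if the warm-up round is unperturbed.*

For $\varepsilon\le60L\rho$, the vector $u_t$ has full length $\rho$ whenever the momentum-averaged gradient $-d_t/\gamma$ has norm at least $\varepsilon/\beta$. The whole radius is therefore in use down to the target accuracy, even when $L\rho\gg\varepsilon$.

### 4.2 Theoretical Insight

Wen et al. also study the aggregation sensitivity $\Gamma_v(x)=f(x+v)-f(x)$ after a step $\mathcal T_\delta(x)=x-\eta\nabla f(x+\delta)$. They compare $\delta$ with the oracle perturbation $\rho v/\max\{|v|,\varepsilon_0\}$. Their comparison of the cone with the sphere assumes a quadratic $f$, uniformly sampled perturbations, and positive alignment between the axis and $v$.

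For the realized displacement $v=d_{t+1}$, under (4), the oracle perturbation is $u_{t+1}$. All three assumptions can then be dropped.

**Proposition 2 (Vanishing distance to the oracle).** *For every $L$-smooth $f$ and all $x,\delta$,*

$$
\big|\Gamma_{d_{t+1}}(\mathcal T_\delta(x))-\Gamma_{d_{t+1}}(\mathcal T_{u_{t+1}}(x))\big|\le\eta L^2|d_{t+1}|\,|\delta-u_{t+1}|.
$$

*Under the conditions of Theorem 1(a),*

$$
L\,\|\delta^t_{i,k}-u_{t+1}\|_T\le5\mathcal E+2L\kappa .
$$

*With the parameters of Theorem 2, the right-hand side is at most $\varepsilon$.*

The root-mean-square distance to the oracle is thus at most $\varepsilon/L$. For an independent uniform point on the SAM sphere it is at least $\rho$.

## 5 Lower Bounds

In this section gradients are exact, $S=N$ is even, and $K\ge2$. The stepsizes are constant, but the server may use any momentum $\beta_t\in[0,1]$ in round $t$. We consider two kinds of perturbation.

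- A **shared rule** uses one vector $\delta^t$, with $|\delta^t|\le\rho$, for all clients and local steps of round $t$. Both $\delta^t$ and $\beta_t$ may be chosen with full knowledge of the objectives.
- **FedSAM** uses $\delta^t_{i,k}=\rho\nabla F_i(\theta^t_{i,k})/|\nabla F_i(\theta^t_{i,k})|$, with $0/0=0$.

**Theorem 3 (Optimality and separation).** *There is an absolute constant $C_0$ with the following property. Put $\bar\varepsilon=\varepsilon+L\rho$ for shared rules and $\bar\varepsilon=\varepsilon$ for FedSAM. Suppose*

$$
\sigma_g\ge C_0\eta_s\bar\varepsilon,\qquad\Delta\ge C_0\,\varepsilon\,(\rho+\varepsilon/L+a\varepsilon).
$$

*Then there is an instance satisfying Assumptions 1–2 on which $|\nabla F(x)|>\varepsilon$ whenever*

$$
|x-\theta^t|\le\rho\qquad\text{and}\qquad t\le\frac{L\Delta}{C_0\varepsilon^2}\sqrt{\frac{\sigma_g}{\eta_s\bar\varepsilon}} .
$$

Calibrated FedRSAM with $\eta_\alpha=0$, $z=0$ and an unperturbed warm-up is a shared rule. In the regime of Theorem 3, Theorems 2 and 3 therefore show that the optimal round complexity of shared rules is

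$$
\Theta\left(\frac{L\Delta}{\varepsilon^2}\sqrt{\frac{\sigma_g}{\eta_s(\varepsilon+L\rho)}}\right).
$$

In the worst case, FedSAM gains nothing from its radius.

## 6 Conclusion

The price of a sharpness-aware perturbation is its distance from the clipped momentum look-ahead, which can be much smaller than its length. After calibration, the cone of FedRSAM makes this distance vanish. The radius then reduces the cost of client drift, by the largest factor any shared perturbation can achieve.

## A Limitations

The accelerated guarantee concerns the look-ahead point and holds in probability. Removing the floor requires (4), which differs from the experimental settings of Wen et al.; for those settings Theorem 1 applies with the resulting $\kappa$. If $\sigma>0$ is fixed, the term $L\Delta\sigma^2/\varepsilon^4$ eventually dominates, and the acceleration affects a lower-order term.

Theorem 3 is a statement about the update (2) and the two stated kinds of perturbation. Methods with control variates or client momentum are outside its scope. We make no claim about generalization.

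## B Convergence Analysis

We first separate drift from noise. We then prove a deterministic energy inequality, and finally convert the noise into a small bias so that this inequality applies. Write

$$
\nu=\sigma\sqrt{L\gamma},\qquad G=\|\nabla F(y)\|_T,\qquad D=\|\theta^t_{i,k}-\theta^t\|_T,\qquad P=D+\kappa,\qquad Q=La(G+\omega+LP).
$$

The maximum in $D$ runs over $0\le k\le K$. All these quantities are finite by induction over the steps, because gradients are Lipschitz, perturbations are bounded, and the noise has finite variance.

With $\bar g_t=\frac1{SK}\sum_{i\in S_t}\sum_kg^t_{i,k}$, the update (2) reads $d_{t+1}=\beta d_t-q\gamma\bar g_t$. Substitution in (5) gives

$$
x_{t+1}=x_t-\gamma\bar g_t,\qquad\theta^{t+1}=\beta\theta^t+qx_{t+1}.\tag{6}
$$

**Lemma 1 (Drift and noise).** *We have $LD\le Q$. Moreover $\bar g_t=\nabla F(y_t)+\xi_t+b_t$, where $(\xi_t)$ is a martingale difference sequence, $\mathbb E|\xi_t|^2\le\sigma^2$, and $\|b\|_T\le LP$.*

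*Proof.* For fresh samples, let $\zeta^t_{i,k}$ be the oracle error. For reused samples, let $\zeta^t_{i,k}=\nabla F_i(y_t;\mathcal B^t_{i,k})-\nabla F_i(y_t)$. The point $y_t$ is determined before round $t$. So in both cases, given the history, the $\zeta^t_{i,k}$ are centered and orthogonal, with variance at most $\sigma_l^2$. By smoothness,

$$
g^t_{i,k}=\nabla F_i(y_t)+\zeta^t_{i,k}+b^t_{i,k},\qquad
|b^t_{i,k}|\le L\big(|\theta^t_{i,k}-\theta^t|+|\delta^t_{i,k}-u_t|\big).
$$

The array $b^t_{i,k}$ therefore has norm at most $LP$. Summing at most $K$ local steps and using Minkowski's inequality gives

$$
D\le a(G+\sigma_g)+\eta\sqrt K\sigma_l+aLP=Q/L.
$$

Let $b_t$ be the average of $b^t_{i,k}$ over $i\in S_t$ and $k<K$, and put

$$
\xi_t=\frac1S\sum_{i\in S_t}\big(\nabla F_i(y_t)-\nabla F(y_t)\big)+\frac1{SK}\sum_{i\in S_t}\sum_k\zeta^t_{i,k}.
$$

By Assumption 4, the two terms are conditionally centered and orthogonal. The first has variance at most $\frac{N-S}{S(N-1)}\sigma_g^2$, by the formula for sampling without replacement. The second has variance at most $\sigma_l^2/(SK)$. Jensen's inequality and Assumption 4 give $\|b\|_T\le LP$. ∎

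**Lemma 2 (Energy inequality for the clipped look-ahead).** *Let $L\gamma\le1/2$, and let $H_0,H_1,\dots$ be arbitrary vectors. Starting from $\theta^0$ and $d_0=0$, set $d_{t+1}=\beta d_t-q\gamma H_t$ and $\theta^{t+1}=\theta^t+d_{t+1}$. Define $c_t,x_t,u_t,y_t$ by (5). Put $s_t=y_{t+1}-y_t$, $s_{-1}=0$ and $r_t=H_t-\nabla F(y_t)$. Then:*

1. $\sum_{t<T}|s_t|^2\le2\gamma\Delta+2\gamma^2\sum_{t<T}|r_t|^2$;
2. $\gamma\min\{|H_t|,\tau\}\le\max\{|s_t|,|s_{t-1}|\}$;
3. $q\gamma|H_t|\le|s_t|+|s_{t-1}|$;
4. $\sum_{t<T}|u_{t+1}-u_t|^2\le\sum_{t<T}|s_t|^2$.

*Proof.* Suppose first that $\beta>0$ and $\lambda<\infty$. Let $n_t=c_t-u_t$ be the part removed by clipping. Since $y_t=x_t-n_t$ and $x_{t+1}=x_t-\gamma H_t$,

$$
-\gamma H_t=s_t+n_{t+1}-n_t,\qquad s_t=\frac q\beta c_{t+1}+u_{t+1}-u_t.\tag{7}
$$

The vector $n_t$ is an outward normal to the ball at $u_t$, so $\langle n_{t+1}-n_t,u_{t+1}-u_t\rangle\ge0$.

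Let $\psi(n)=\lambda|n|+|n|^2/2$, a convex function. Then $c_t\in\partial\psi(n_t)$: if $n_t\ne0$ then $c_t=n_t+\lambda n_t/|n_t|$, and otherwise $|c_t|\le\lambda$. Hence

$$
\begin{aligned}
-\gamma\langle H_t,s_t\rangle
&=|s_t|^2+\langle n_{t+1}-n_t,u_{t+1}-u_t\rangle+\frac q\beta\langle n_{t+1}-n_t,c_{t+1}\rangle\\
&\ge|s_t|^2+\frac q\beta\big(\psi(n_{t+1})-\psi(n_t)\big).
\end{aligned}
$$

Define $V_t=F(y_t)+\frac q{\beta\gamma}\psi(n_t)$. Smoothness and Young's inequality give

$$
V_{t+1}-V_t\le-\frac{|s_t|^2}\gamma+|r_t||s_t|+\frac L2|s_t|^2\le-\frac{|s_t|^2}{2\gamma}+\gamma|r_t|^2 .
$$

Since $V_0=F(\theta^0)$ and $V_T\ge\inf F$, summing proves claim 1.

If $n_{t+1}\ne0$, take the inner product of the second identity in (7) with $c_{t+1}/|c_{t+1}|$. The contribution of $u_{t+1}-u_t$ is nonnegative, so

$$
|s_t|\ge\frac q\beta|c_{t+1}|=\gamma\tau+\frac q\beta|n_{t+1}|.\tag{8}
$$

This proves claim 2 when $n_t$ or $n_{t+1}$ is nonzero. If both vanish, then $s_t=-\gamma H_t$ and claim 2 holds again.

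By (8), $q|n_{t+1}|\le\beta|s_t|$ for every $t\ge-1$. The first identity in (7) then gives $q\gamma|H_t|\le(q+\beta)|s_t|+\beta|s_{t-1}|$, which proves claim 3.

Finally, $\langle n_{t+1},u_{t+1}-u_t\rangle\ge0$ implies $2\langle c_{t+1},u_{t+1}-u_t\rangle\ge|u_{t+1}|^2-|u_t|^2$. Squaring the second identity in (7) yields

$$
|s_t|^2\ge|u_{t+1}-u_t|^2+\frac q\beta\big(|u_{t+1}|^2-|u_t|^2\big).
$$

Summing, with $u_0=0$, proves claim 4.

If $\lambda=\infty$ or $\beta=0$, then $n_t=0$ and $s_t=-\gamma H_t$ for all $t$. The same proof applies with $V_t=F(y_t)$. For $\beta=0$, claim 4 is trivial because $u_t=0$. ∎

**Lemma 3 (A shadow trajectory with small noise).** *Let $L\gamma\le1$. Define*

$$
e_0=0,\qquad e_{t+1}=(1-L\gamma)e_t+\gamma\xi_t,\qquad H_t=\nabla F(y_t)+b_t+Le_t .
$$

*Mark with tildes the sequences that Lemma 2 builds from these $H_t$. Then, for every $t$,*

$$
\|e_t\|_{L^2}\le\frac\nu L,\qquad
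\|\tilde u_t-u_t\|_{L^2}\le\|\tilde c_t-c_t\|_{L^2}\le\frac{2\nu}L,\qquad
\|\tilde y_t-y_t\|_{L^2}\le\frac{3\nu}L .
$$

*Consequently $\|H-\nabla F(\tilde y)\|_T\le LP+4\nu$.*

*Proof.* Martingale differences are orthogonal, so

$$
\mathbb E|e_t|^2\le\frac{\gamma^2\sigma^2}{1-(1-L\gamma)^2}\le\frac{\nu^2}{L^2}.
$$

By construction $\gamma H_t=\gamma\bar g_t-(e_{t+1}-e_t)$. Applying (6) to both trajectories gives

$$
\tilde x_t-x_t=e_t,\qquad\tilde\theta^{t+1}-\theta^{t+1}=\beta(\tilde\theta^t-\theta^t)+qe_{t+1}.
$$

By induction, $\|\tilde\theta^t-\theta^t\|_{L^2}\le\nu/L$. The remaining bounds follow from $c_t=x_t-\theta^t$, nonexpansiveness of $\Pi_\lambda$, the identity $y_t=\theta^t+u_t$, and smoothness of $F$. ∎

**Proof of Theorem 1(a).** Let $X=\|\tilde s\|_T/\gamma$. By Lemma 2(1) and Lemma 3,

$$
X\le\tfrac32\Big(\sqrt{\Delta/(\gamma T)}+LP+4\nu\Big).\tag{9}
$$

Since $a\le q\gamma$, Lemma 2(3) gives $La\|H\|_T\le2L\gamma X\le X/30$. Also $G\le\|H\|_T+LP+\nu$ and $La\le1/60$. Therefore

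$$
Q\le\frac X{30}+\frac{LP}{30}+\frac\nu{60}+La\omega\le\mathcal E+\frac{LP}{12},
$$

where the last step uses (9). Lemma 1 gives $LP\le Q+L\kappa$. Solving these two inequalities and returning to (9), we obtain

$$
Q\le\frac{12\mathcal E+L\kappa}{11},\qquad LP\le\frac{12}{11}(\mathcal E+L\kappa),\qquad X\le8\mathcal E+2L\kappa.\tag{10}
$$

By Lemma 2(2), $\|\min\{|H|,\tau\}\|_T\le\sqrt2X$. Since $\nabla F(y_t)=H_t-b_t-Le_t$,

$$
\big\|\min\{|\nabla F(y)|,\tau\}\big\|_T\le\sqrt2X+LP+\nu\le14\mathcal E+4L\kappa.\qquad∎
$$

**Proof of Theorem 1(b).** The parameter $\lambda$ enters only the analysis, so we may apply the preceding argument with $\infty$ in its place. The look-ahead point is then $x_t$, there is no truncation, and the misalignment is

$$
\kappa_\infty=\|\delta-c\|_T\le\kappa+\|c-u\|_T\le\kappa+\|c\|_T .
$$

For this shadow trajectory, $X=\|H\|_T$ and $\tilde c_{t+1}=\beta\tilde c_t-\beta\gamma H_t$, with $\tilde c_0=0$. Thus $\|\tilde c\|_T\le\beta\|\tilde c\|_T+\gamma X$, and so $L\|\tilde c\|_T\le L\gamma X/q\le X/60$. By Lemma 3 and (10),

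$$
L\|c\|_T\le2\nu+\frac{8\mathcal E+2L\kappa+2L\|c\|_T}{60}.
$$

Hence $L\|c\|_T\le2.3\,\mathcal E+0.04\,L\kappa$.

Both $\theta^t$ and $y_t$ lie within $|c_t|$ of $x_t$. By part (a), the norms $\|\nabla F(\theta)\|_T$ and $\|\nabla F(y)\|_T$ are each at most

$$
14\mathcal E+4L\kappa_\infty+L\|c\|_T\le26\mathcal E+5L\kappa.\qquad∎
$$

**Proof of Proposition 1.** Let $t\ge1$ and $w=2\eta_\alpha|g^{\rm in}|$. Recall that $u_t=\rho\hat d_t$ lies in the $\rho$-ball. Also $I-\hat d_t\hat d_t^\top$ has operator norm at most one.

If $w\le1$, then (3) and nonexpansiveness give $|\delta^t_{i,k}-u_t|\le\rho(2w+w^2)+|z|\le3\rho w+|z|$. If $w>1$, then $|\delta^t_{i,k}-u_t|\le2\rho\le3\rho w$. In both cases (4) yields

$$
|\delta^t_{i,k}-u_t|\le\eta|g^{\rm in}|+|z|.
$$

Set $g^{\rm in}=z=0$ in round $0$. Since $|y_t-\theta^t|\le\rho$,

$$
\eta\|g^{\rm in}\|_T\le\eta\big(\sigma_l+G+\sigma_g+L(D+\rho)\big)\le Q/L+La\rho .
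$$

The sample mean minimizes the sum of squared distances, so the box constraint gives

$$
|z|^2\le\sum_j(v_t)_j\le\frac2S\sum_{i\in S_{t-1}}|\theta^{t-1}_{i,K}-\theta^{t-1}|^2 .
$$

By Assumption 4 and Lemma 1, $\|z\|_T\le\sqrt2D\le\sqrt2Q/L$. The warm-up contributes at most $\rho/\sqrt T$ to $\kappa$, and nothing if it is unperturbed. Altogether,

$$
L\kappa\le\tfrac52Q+L\rho(T^{-1/2}+La).
$$

Insert the bound on $Q$ from (10) and rearrange. ∎

**Proof of Theorem 2.** Take $c_0\le1/120$, so that $L\gamma\le1/120$ and $q\le1/2$. We have

$$
\min\{\varepsilon/\rho,60L\}\le\frac{61L\varepsilon}{\varepsilon+L\rho},\qquad
\Lambda^2\ge\frac{\omega+L\rho}{\eta_s(\varepsilon+L\rho)}.
$$

Together with $a=q\gamma/\eta_s$ and the choice of $T$, these give

$$
La(\omega+L\rho)\le61c_0^2p^2\varepsilon,\qquad
\nu\le\sqrt{c_0p}\,\varepsilon,\qquad
\sqrt{\frac\Delta{\gamma T}}\le\sqrt{\frac p{c_0C}}\,\varepsilon,\qquad
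\frac{L\rho}{\sqrt T}\le\frac{p\varepsilon}{\sqrt C}.
$$

The last bound is needed only for a perturbed warm-up. Choose $c_0$ small and then $C$ large. Proposition 1, or $\kappa=0$ when $\rho=0$, yields

$$
26\mathcal E+5L\kappa\le\sqrt p\,\varepsilon.\tag{11}
$$

If $\varepsilon/\rho\le60L$, then $\tau=\varepsilon/\beta\ge\varepsilon$ and we apply Theorem 1(a). Otherwise $q=60L\gamma$ and we apply Theorem 1(b). In both cases

$$
\mathbb E\min\{|\nabla F(y_{\hat t})|^2,\varepsilon^2\}\le p\varepsilon^2,
$$

and Markov's inequality completes the proof. ∎

## C Proof of the Aggregation-Aligned Result

**Proof of Proposition 2.** Smoothness gives $|\nabla\Gamma_v|\le L|v|$ and $|\mathcal T_\delta(x)-\mathcal T_{\delta'}(x)|\le\eta L|\delta-\delta'|$. These prove the first inequality.

By Lemma 2(4) and Lemma 3,

$$
\|u_{t+1}-u_t\|_T\le\|\tilde u_{t+1}-\tilde u_t\|_T+4\nu/L\le\gamma X+4\nu/L .
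$$

Using (10), we conclude that

$$
L\|\delta^t_{i,k}-u_{t+1}\|_T\le L\kappa+X/60+4\nu\le5\mathcal E+2L\kappa .
$$

The last assertion follows from (11). ∎

## D Proofs of the Lower Bounds

Throughout, $\theta^0=0$. A large stepsize lets two clients cancel each other exactly, and so does a large FedSAM radius. A small stepsize limits how quickly momentum can build up in a new direction.

**Lemma 4 (Exact cancellation).** *Let $0<\phi\le\min\{1/16,aL/2\}$, and let $M>0$ satisfy $M\ge4\rho$. Put $\iota=0$ for shared rules and $\iota=1$ for FedSAM. Let $W=\rho+\phi(M+\rho)$, so that $\rho\le W\le M/2$. There are numbers*

$$
\mu\in\Big[\frac{\phi^2}{4a},\frac{\phi^2}a\Big],\qquad h\in\Big[\frac\phi a,\frac{2\phi}a\Big]
$$

*and $L$-smooth functions $F_1,F_2$ on $\mathbb R$, each held by half of the clients, such that:*

1. $F'(x)=\mu(x+M)-\iota h\rho$ *for* $|x|\le W$;
2. $|F_i'-F'|\le3\phi M/a$ *everywhere;*
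3. $F(0)-\inf F\le BW+B^2/(2L)$, *where* $B=\max_{|x|\le W}|F'(x)|$;
4. $\theta^t=0$ *for all* $t$.

*Proof.* Define $h_1,h_2>0$ by $1-\eta h_1=(1-\phi)^{1/K}$ and $1+\eta h_2=(1+\phi)^{1/K}$. With $m=1-1/K\in[1/2,1)$,

$$
ah_1=\int_0^\phi(1-v)^{-m}\,dv,\qquad ah_2=\int_0^\phi(1+v)^{-m}\,dv .
$$

In particular $h_2\le h_1\le2\phi/a\le L$.

The Taylor coefficients of $(1-v)^{-m}$ lie in $[0,1]$ and begin with $1,m$. For $0\le v\le1/16$, its even part therefore lies in $[1,2]$ and its odd part in $[v/2,2v]$. So $h=(h_1+h_2)/2$ and $\mu=(h_1-h_2)/2$ lie in the stated ranges.

On $[-W,W]$ set

$$
F_1'(x)=h_1(x+M-\iota\rho)>0,\qquad F_2'(x)=-h_2(x+M+\iota\rho)<0 .
$$

This gives claim 1. On the same interval, $U=(F_1'-F_2')/2$ satisfies $0<U\le h(x+M)\le3\phi M/a$.

Outside the interval, extend $U$ by its endpoint values. Let $F'$ move linearly to zero with slope of magnitude $L$ and then stay zero. Set $F_1'=F'+U$ and $F_2'=F'-U$. Both functions are $L$-smooth, and claims 2 and 3 follow.

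For claim 4, suppose $\theta^t=d_t=0$. Under a shared rule, the perturbed local iterates of the two kinds of client are

$$
-M+(1-\eta h_1)^k(M+\delta^t)\qquad\text{and}\qquad-M+(1+\eta h_2)^k(M+\delta^t).
$$

This follows by induction on $k\le K$, since these points stay within $\phi(M+\rho)$ of $\delta^t$ and hence in $[-W,W]$. The total displacements are $-\phi(M+\delta^t)$ and $+\phi(M+\delta^t)$.

Under FedSAM, the perturbations at any $x\in[-\phi M,\phi M]$ are $+\rho$ and $-\rho$. The perturbed gradients are then $h_1(x+M)$ and $-h_2(x+M)$. The local iterates stay in $[-\phi M,\phi M]$, and their total displacements are $-\phi M$ and $+\phi M$.

In both cases the average displacement is zero, so $\theta^{t+1}=d_{t+1}=0$. ∎

We use the following function of Carmon et al. [2020], in the form given by Arjevani et al. [2023, Lemma 2]. Let $\operatorname{prog}_\alpha(x)$ be the largest index $j$ with $|x_j|>\alpha$, or $0$ if there is none. For every $J\ge1$ there is a $152$-smooth $f_J:\mathbb R^J\to\mathbb R$ such that, for all $x$:

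- $f_J(0)-\inf f_J\le12J$;
- every coordinate of $\nabla f_J(x)$ has magnitude at most $23$;
- $\operatorname{prog}_0(\nabla f_J(x))\le\operatorname{prog}_{1/2}(x)+1$;
- $|\nabla f_J(x)|>1$ if $\operatorname{prog}_1(x)<J$.

**Lemma 5 (Momentum builds up slowly).** *Let $\ell=152(\rho+\varepsilon/L)$. Suppose $\eta_sa\le1/L$ and $\Delta\ge12\varepsilon\ell$. There is an instance with identical clients, satisfying Assumption 1, on which the following holds for arbitrary perturbations of length at most $\rho$. We have $|\nabla F(x)|>\varepsilon$ whenever $|x-\theta^t|\le\rho$ and*

$$
t<\frac{\Delta}{48\,\varepsilon\sqrt{92\,\eta_sa\varepsilon\ell}} .
$$

*Proof.* Put

$$
J=\Big\lfloor\frac\Delta{12\varepsilon\ell}\Big\rfloor\ge1,\qquad R=\Big\lfloor\sqrt{\frac\ell{92\eta_sa\varepsilon}}\Big\rfloor\ge1 .
$$

Give every client the objective $F(x)=\varepsilon\ell f_J(x/\ell)$. It satisfies Assumption 1, and its partial derivatives have magnitude at most $23\varepsilon$.

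Let $t_j$ be the first round in which some $g^t_{i,k}$ has a nonzero coordinate of index at least $j$, with $t_j=\infty$ if there is none. Until round $t_j$ begins, all such coordinates of $\theta^t$ and $d_t$ vanish. Since $\beta_t\le1$, each round from then on increases the magnitude of such a coordinate of $d_t$ by at most $23\eta_sa\varepsilon$.

Hence, for $t<t_j+R$, these coordinates of the global and local iterates have magnitude at most

$$
23\eta_sa\varepsilon\Big(\frac{R(R-1)}2+1\Big)\le23\eta_sa\varepsilon R^2\le\frac\ell4 .
$$

Since $\rho\le\ell/4$, every point $x$ within $\rho$ of these iterates has $\operatorname{prog}_{1/2}(x/\ell)<j$. Its gradient is supported on the first $j$ coordinates. Thus $t_{j+1}\ge t_j+R$, and so $t_J\ge(J-1)R$.

Taking $j=J$, we see that $\operatorname{prog}_1(x/\ell)<J$ whenever $t<JR$ and $|x-\theta^t|\le\rho$. At such points $|\nabla F(x)|>\varepsilon$. The stated bound follows from $\lfloor v\rfloor\ge v/2$ for $v\ge1$. ∎

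**Proof of Theorem 3.** Let $a_*=2400\,\varepsilon/(L\sigma_g)$, and take $C_0$ sufficiently large.

*Case 1: FedSAM with $\rho\ge32\varepsilon(a+1/L)$.* Apply Lemma 4 with $\phi=2a\varepsilon/\rho$ and $M=4\rho$. The case hypothesis gives $\phi\le\min\{1/16,aL/16\}$.

On $[-W,W]$ we have $0<\mu(x+M)\le12\phi\varepsilon\le3\varepsilon/4$, while $h\rho\in[2\varepsilon,4\varepsilon]$. So $5\varepsilon/4\le|F'|\le4\varepsilon$ there. The heterogeneity is at most $24\varepsilon\le\sigma_g$, and the gap is at most $8\varepsilon(\rho+\varepsilon/L)\le\Delta$. The global model never moves, so the conclusion holds for all $t$.

*Case 2: Case 1 does not apply, and $a\ge a_*$.* Apply Lemma 4 with

$$
\phi=\min\Big\{\frac1{16},\frac{aL}2,\sqrt{\frac{a\varepsilon}\rho}\Big\},\qquad M=\frac{400\,a\varepsilon}{\phi^2}\ge400\rho ,
$$

omitting the third entry of the minimum if $\rho=0$. On $[-W,W]$ we have $\mu(x+M)\in[50\varepsilon,600\varepsilon]$. For FedSAM,

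$$
h\rho\le64\varepsilon\Big(\phi+\frac\phi{aL}\Big)\le36\varepsilon .
$$

So $14\varepsilon\le F'\le600\varepsilon$ on $[-W,W]$ for both kinds of perturbation.

The heterogeneity is at most

$$
\frac{1200\,\varepsilon}\phi=1200\max\Big\{16\varepsilon,\frac{2\varepsilon}{aL},\sqrt{\frac{\varepsilon\rho}a}\Big\}.
$$

The middle entry is at most $\sigma_g/1200$ because $a\ge a_*$. For shared rules, $\varepsilon\rho/a\le L\rho\sigma_g\le\sigma_g^2/C_0$. For FedSAM, $\varepsilon\rho/a\le32\varepsilon^2+\varepsilon\sigma_g\le33\sigma_g^2/C_0$. Since also $\varepsilon\le\sigma_g/C_0$, the heterogeneity is at most $\sigma_g$.

Moreover,

$$
W\le2\rho+400\max\{16a\varepsilon,\,2\varepsilon/L,\,\sqrt{a\varepsilon\rho}\}=O(\rho+\varepsilon/L+a\varepsilon),
$$

so the gap is at most $\Delta$. Again the global model never moves.

*Case 3: Case 1 does not apply, and $a<a_*$.* Now $\eta_sa\le2400/(C_0L)\le1/L$. For FedSAM this forces $L\rho<64\varepsilon$. For both kinds of perturbation, therefore, $\ell\le152\cdot65\,\bar\varepsilon/L$. Lemma 5 applies, and because $a<a_*$, its bound is at least an absolute constant times

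$$
\frac{\Delta}{\varepsilon\sqrt{\eta_sa_*\varepsilon\bar\varepsilon/L}}
=\frac1{\sqrt{2400}}\cdot\frac{L\Delta}{\varepsilon^2}\sqrt{\frac{\sigma_g}{\eta_s\bar\varepsilon}}.\qquad∎
$$

**Remark.** The term $L\kappa$ in Theorem 1 cannot be removed. Take Case 1 with $\varepsilon=L\rho/64$ and $a\le1/L$. Then $u_t=0$ for every $\lambda$, so $\kappa=\rho$, and $|\nabla F(\theta^t)|>L\kappa/64$ in every round. These instances have heterogeneity $O(L\rho)$ and gap $O(L\rho^2)$ uniformly in $a$, so $\mathcal E$ can be made arbitrarily small by taking $a$ small and $T$ large.
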